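# Staggered Tokenisers Wash Away Token-wise Watermarks: On the Limits of Heterogeneous Ensembles

Claude

*Autonomous unpublished manuscript*

## Abstract

Averaging $N$ watermarked language models attenuates their watermarks at rate $1/\sqrt N$, and mismatched tokenisers are regarded as an obstacle to this attack. We show, in an idealised model, that the mismatch can be worth far more than the number of models. Our providers share one text distribution and reveal full next-token probabilities. Their logit perturbations are bounded, i.i.d. across tokens with a known law of variance at most $\eta^2$, and independent across contexts. For arbitrary tokenisers, we give a sampler whose error is bounded by the resistance of a chain of overlapping tokens. For $N$ evenly staggered block tokenisers with vocabulary size $V$, it generates $n$ tokens from **every** text distribution with squared Hellinger error $O(\eta^2(n/K+1/\sqrt K))$, where $K=V^{1-1/N}/N$. For one smooth perturbation law, **every** attack has worst-case error $\Omega(\min\{1,\eta^2n/K\})$, for all $N$ tokenisers with fixed cut positions and no longer tokens. With a common block tokeniser, the lower bound holds with $N$ in place of $K$. Two staggered providers thus wash texts whose length would require $\Omega(\sqrt V)$ aligned providers. Watermarking characters instead of tokens removes this gain.

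## 1 Introduction

Many text watermarks add a secret perturbation to the logits of a language model (Kirchenbauer et al., 2023). Wu et al. (2026) observe that a user with several providers can average their predictions. They prove that, at a fixed context, the average of $N$ providers is within $\tilde O(1/\sqrt N)+O(\eta^2)$ of the unwatermarked distribution. Their algorithm, WASH, adds a routing rule to cope with different tokenisers, and they propose coordination between providers as the defence.

Their theorem concerns a single vocabulary. It leaves open what different tokenisers do to the best possible attack. We ask how long a text can be washed, as a function of where the providers cut it.

The key observation is that overlapping tokens give redundant measurements. Suppose one provider predicts characters 1–4 and another predicts characters 3–6. Both assign probabilities to every possible value of characters 3–4. In the ratio of these probabilities the language model cancels. What remains is a ratio of softmax normalisers times independent noise, and each possible value gives a new measurement of it, however improbable that value is. Chaining the ratios estimates the probability of an entire prefix with only one watermark factor left over. A backtracking walk turns these estimates into a sample.

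Our contributions are as follows.

1. We introduce RINSE (Ratio Inference of Normalisers from Staggered Encodings). For token-wise perturbations (Assumption 2.2), we bound its error on whole texts for arbitrary tokenisers, with no entropy assumption (Theorem 2.3).
2. For tokenisers with fixed cut positions and a smooth perturbation law, we prove a lower bound against all attacks, even with unlimited queries (Theorem 2.4).
3. For staggered block tokenisers and that law, the bounds match up to absolute constants once $n\ge\sqrt K$, and up to $\sqrt N$ for all $n$ (Theorem 3.1). The effective number of providers is $K=V^{1-1/N}/N$. A common block tokeniser or a character-wise watermark reduces it to $O(N)$ (Corollary 3.2).

## 2 Methodology

Throughout, $\lesssim$, $\gtrsim$, $\asymp$ and $C$ involve only absolute constants.

### 2.1 Problem Formulation

A text is an infinite string over an alphabet of $s\ge2$ characters. A *tokeniser* is any measurable rule that splits each text into nonempty tokens from a finite vocabulary. A *query* $u$ consists of a provider and a token sequence with which that provider's tokenisation of some text begins. Let $A_u$ be the set of such texts. The *context* of $u$ is the string that its tokens spell. The *cells* of $u$ are the nonempty sets into which the next token divides $A_u$.

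**Definition 2.1 (Source and Watermarked Answers).** A *source* is a distribution $P$ on texts that gives every cell positive probability. The answer to query $u$ is the distribution on its cells given by
$$p_u(E)=\frac{P(E)\,e^{\delta_u(E)}}{\Phi_u},\qquad \Phi_u=P(A_u)Z_u,\qquad Z_u=\sum_E P(E\mid A_u)\,e^{\delta_u(E)}.$$

This is the perturbation model of Wu et al., with the consensus expressed in each provider's own tokens. We call the perturbations $\delta$ the *keys*.

**Assumption 2.2 (Token-wise Perturbations).**

**(a) Bounded Magnitude:** $|\delta_u(E)|\le\xi\le1$.

**(b) Independence across Tokens:** For each query $u$ of provider $i$, the values $\delta_u(E)$ are i.i.d. over cells. Their law $\nu_i$ is known to the attacker and has variance at most $\eta^2\le1$.

**(c) Independence across Contexts:** The collections of perturbations at distinct context strings are mutually independent.

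Red–green lists with independent colours, bias at most 2 and an ideal hash of the full context satisfy this assumption after centring. Providers need not be independent of each other. For example, they may all read $\delta$ from one shared hash of the context string and the token string.

An *attack* is a randomised map from answers to an output string. It does not know $P$ or the keys. Let $Q$ be its output law given the keys. The target $P_n$ is the law under $P$ of the first $n$ tokens of provider 1. The error is
$$\mathbb E\,h^2(P_n,Q),\qquad h^2(P_n,Q)=\sum_x\big(\sqrt{P_n(x)}-\sqrt{Q(x)}\big)^2,$$
with expectation over the keys. Total variation is at most $h$. So even a detector that knows $P$ and all keys has true-positive rate at most its false-positive rate on clean text plus $\sqrt{\mathbb E h^2}$.

### 2.2 Watermark Removal via Overlapping Tokens

**Links.** Let the context of $u$ be a proper prefix of the context of $u'$, and let their providers be $i$ and $i'$. Let $\mathcal E$ be the set of cells of $u$ that are unions of cells of $u'$. If $\mathcal E$ is nonempty, we call $(u,u')$ a *link* of *resistance* $1/|\mathcal E|$. The attacker computes
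$$\rho(u,u')=\frac1{\kappa|\mathcal E|}\sum_{E\in\mathcal E}\frac{p_{u'}(E)}{p_u(E)},\qquad \kappa=\mathbb E_{\nu_{i'}}[e^{\delta}]\;\mathbb E_{\nu_i}[e^{-\delta}]. \tag{1}$$
This estimates $\Phi_u/\Phi_{u'}$.

**Chains.** The queries of provider 1 form a tree, whose root $o$ is the empty token sequence. For each node $x$, fix a chain of links $o=u_0,u_1,\dots,u_k=x$, chosen from the tokenisers alone. One always exists, since a parent and its child form a link. Let $R(x)$ be the total resistance of the chain, and put
$$w(x)=\prod_{j=1}^k\rho(u_{j-1},u_j)^{-1}.$$

**Backtracking.** Fix integers $n,D\ge1$ and $\gamma\in(0,1]$. Put $H=n+D$ and $\beta=\gamma/(DH)$. Let $\mathcal T$ consist of the nodes of depth at most $H$ all of whose prefixes $y$, including the node itself, satisfy $\eta^2R(y)\le1$. Form a network on $\mathcal T$ and one extra vertex, the sink:

- The edge from $x$ to a child $y\in\mathcal T$ has conductance $w(x)\,p_x(A_y)$.
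- Each $x\in\mathcal T$ of depth greater than $n$ is joined to the sink with conductance $\beta w(x)$.

RINSE starts at $o$ and repeatedly crosses an incident edge chosen in proportion to its conductance. When it moves from $x$ to the sink, it outputs the first $n$ tokens of $x$. Each step needs only the answers along the chains of the current node and its parent.

**Theorem 2.3 (Resistance Bound).** *Suppose Assumption 2.2 holds, with any tokenisers and any source. For a text $X$, let $X_k$ be its node at depth $k$, and put $\bar R=\mathbb E_{X\sim P}\max_{k\le H}R(X_k)$. If $\eta^2\bar R\le1/2$, then RINSE halts after $O(H^2/\gamma)$ steps in expectation, and*
$$\mathbb E\,h^2(P_n,Q)\lesssim\eta^2\Big(\bar R+\frac1D\Big)+\gamma .$$

*Proof Sketch.* *Estimating prefixes.* The normalisers telescope along a chain, so $w(x)\propto P(A_x)Z_xG(x)$, where $G(x)$ has mean squared deviation $O(\eta^2R(x))$ from 1.

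*Sampling.* Thomson's principle shows that the walk exits at $x$ with probability nearly proportional to $w(x)$. The remaining factor $Z_x$ averages out over the $D$ exit depths. Appendix A gives the full proof. ∎

### 2.3 Limits of All Ensembles

A tokeniser is *positional* if it cuts every text at the same positions, including position 0. Let $r_i(t)$ be the number of characters after position $t$ in the token of provider $i$ that contains $t$. Put
$$\Lambda_t=\sum_{i=1}^N s^{\,r_i(t)}.$$
This counts the logits that depend on one given character probability at position $t$.

Let $\nu_\xi$ have density $\xi^{-1}\cos^2(\pi z/(2\xi))$ on $[-\xi,\xi]$. It has mean zero and variance $\eta^2=(1/3-2/\pi^2)\xi^2$. Independent perturbations with this law satisfy both Assumption 2.2 and the assumptions of Wu et al.

**Theorem 2.4 (Lower Bound).** *Let the tokenisers be positional and all perturbations independent with law $\nu_\xi$. Put $\Gamma=\xi^2\sum_{t\le T}1/\Lambda_t$. Consider any attack that outputs $T$ characters, even one that sees every unnormalised logit $\log P(E\mid A_u)+\delta_u(E)$. Write $P_{[T]}$ for the law of the first $T$ characters. There is a source with*
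$$\mathbb E\,h^2(P_{[T]},Q)\gtrsim\min\{1,\Gamma\},$$
*and there is a source with $\mathbb E\,\mathrm{TV}(P_{[T]},Q)\ge1-C\Gamma^{-1/4}$.*

*Proof Sketch.* We hide random signs in the character probabilities, at the largest scale that the logits cannot resolve. Clean text is correlated with the unresolved part of these signs, and no attack's output can be. Appendix B gives the full proof. ∎

## 3 Staggered Tokenisers

### 3.1 The Optimal Rate

Let $N\ge2$ divide $L$, and put
$$g=L/N,\qquad V=s^L,\qquad M=s^{L-g}=V^{1-1/N},\qquad K=M/N .$$
Since $M\ge2^{N-1}$, we have $K\ge1$. In the *staggered family*, provider $i$ cuts at 0 and at all positions congruent to $(i-1)g$ modulo $L$. The target is the first $T=nL$ characters, which are $n$ tokens of provider 1.

**Theorem 3.1 (Effective Number of Providers).**

**(a)** *For the staggered family under Assumption 2.2, one attack achieves, for every source,*
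$$\mathbb E\,h^2\lesssim\eta^2\Big(\frac nK+\frac1{\sqrt K}\Big).$$

**(b)** *Take any $N$ positional tokenisers with tokens of length at most $L$, and independent perturbations with law $\nu_\xi$. Every attack has worst-case error $\gtrsim\min\{1,\eta^2n/K\}$ over sources. Its worst-case expected total variation tends to 1 as $\eta^2n/K\to\infty$.*

**(c)** *For the staggered family with these perturbations, every attack also has worst-case error $\gtrsim\eta^2/\sqrt{NK}$, for every $n\ge1$.*

The proof is in Appendix C. For two staggered providers with law $\nu_\xi$, the minimax error is therefore
$$\Theta\Big(\min\Big\{1,\ \eta^2\Big(\frac n{\sqrt V}+\frac1{V^{1/4}}\Big)\Big\}\Big)\qquad\text{for all }n\ge1.$$
For large $K$, washing breaks down at length $n\asymp K/\eta^2$, and no other placement of the cuts extends this by more than a constant factor. For scale, $V=2^{18}$ gives $K=256$ with two providers and $K\approx1365$ with three. We have not optimised the constants.

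### 3.2 Two Controls

The gain needs both different cuts and independence across tokens. To test the second condition, define a *character-wise* watermark as follows. Provider $i$ draws an independent $\zeta_i(y)\sim\nu_{\xi/L}$ for each nonempty string $y$. It perturbs a token by the sum of $\zeta_i(y)$ over the text prefixes $y$ that end inside that token. These perturbations satisfy the assumptions of Wu et al. with $\eta^2=L\,\mathrm{Var}(\nu_{\xi/L})\asymp\xi^2/L$.

**Corollary 3.2.** *Every attack on $nL$ characters has worst-case error $\gtrsim\min\{1,\eta^2n/N\}$ in each of these settings:*

**(a)** *all $N$ providers cut at the multiples of $L$, with independent perturbations of law $\nu_\xi$;*

**(b)** *the providers use any positional tokenisers with tokens of length at most $L$, and the character-wise watermark.*

*Proof.* In (a), $\Lambda_t=N$ at each of the $n$ cuts, so $\Gamma\ge\xi^2n/N$. In (b), every answer is a function of the numbers $\log P(b\mid y)+\zeta_i(yb)$, where $b$ is a character. These are the unnormalised logits of $N$ providers with one-character tokens. Theorem 2.4 applies with $\Gamma=(\xi/L)^2nL/N\asymp\eta^2n/N$. ∎

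Part (b) shows that the assumptions of Wu et al. alone cannot yield Theorem 3.1(a). It also gives a defence that needs no coordination. By contrast, sharing one token-level hash does not help staggered providers, because they have no nonempty context in common.

### 3.3 Scope

These are results about a model, and we report no experiments. RINSE needs exact probabilities of rare tokens, and we do not analyse providers whose underlying sources differ. Assumption 2.2 excludes Gumbel sampling and hashes of a short window. Deployed tokenisers share many word boundaries, so $\bar R$ may be large for them. We have not measured it, and our lower bounds cover only positional tokenisers.

## 4 Related Works

**Ensemble and Removal Attacks.** The closest work is Wu et al. (2026), whose model and question we adopt. Earlier, Pang et al. (2024) removed watermarks by combining outputs under several keys. J. Li (2026) shows that token mixing of $N$ red–green models with a common base and bias $\delta$ raises the detection length for one key to $\Theta(N^2/\delta^2)$. These analyses use one vocabulary, and their gains are polynomial in $N$. Ours is polynomial in $V$ already at $N=2$, against detectors that hold all keys. De-mark (Chen et al., 2024) probes probability ratios to identify green lists, whereas RINSE never identifies a key.

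**Tokenisation.** Hayase et al. (2025) convert models to the byte level in order to ensemble them. Zhang et al. (2025) attack watermarks by editing characters so that the tokenisation changes. Byte-level watermarks have been proposed by T.-L. Li (2026) and Wang and Li (2026). Corollary 3.2(b) gives a further reason for such designs. We know of no earlier work that uses overlapping tokens to cancel a watermark.

**Techniques.** Chaining estimated ratios of normalising constants is standard in Monte Carlo computation (Meng and Wong, 1996). The backtracking walk is due to Sinclair and Jerrum (1989). Rohatgi et al. (2025) brought it to language models and analysed it under average-case errors. Our analysis uses electrical networks (Lyons and Peres, 2016). The lower bounds use the constructions of Assouad and Le Cam (see Tsybakov, 2009), with a correlation statistic in the style of fingerprinting codes (Tardos, 2003).

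## 5 Conclusion

For token-wise perturbations of a shared source, the power of an ensemble depends on how its tokens overlap. Staggered block tokenisers raise the effective number of providers from at most order $N$ to $V^{1-1/N}/N$. For a smooth perturbation law, no attack and no other fixed cuts with the same maximum token length do better. A matching lower bound for content-dependent tokenisers remains open.

## Impact Statement

This paper describes a removal attack in an idealised setting. It also identifies two measures that limit the attack in that setting: common token boundaries and character-wise perturbations. Neither requires providers to share secrets.

## Appendix A. Proof of the Resistance Bound

We use three facts about the walk on a finite connected network, started at $o$ and stopped at a sink (Lyons and Peres, 2016, Chapter 2).

- The expected net numbers of edge crossings form a unit flow, the current.
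- Among unit flows $f$ from $o$ to the sink, the current minimises the energy $\sum_{\text{edges}} f^2/\text{conductance}$. The minimum is the effective resistance.
- The expected number of steps is at most twice the total conductance times the effective resistance.

For a node $x$, write $P(x)=P(A_x)$. Note that $e^{-1}\le Z_x\le e$.

**Step 1: One link.** For $E\in\mathcal E$, put $W(E)=\sum_{E'\subseteq E}P(E'\mid E)\,e^{\delta_{u'}(E')}$, summing over cells $E'$ of $u'$. Then $p_{u'}(E)=P(E)W(E)/\Phi_{u'}$. The factor $P(E)$ cancels in (1), which gives
$$\rho(u,u')=\frac{\Phi_u}{\Phi_{u'}}\,\varepsilon,\qquad \varepsilon=\frac1{|\mathcal E|}\sum_{E\in\mathcal E}\frac{W(E)\,e^{-\delta_u(E)}}{\kappa}.$$
The two contexts differ and the sets $E$ are disjoint. Hence the summands are independent, have mean 1, and lie in $[e^{-4},e^4]$.

The maps $z\mapsto e^{\pm z}$ are $e$-Lipschitz on $[-1,1]$. So $W(E)$ and $e^{-\delta_u(E)}$, which are independent and bounded, each have variance at most $e^2\eta^2$. It follows that $\mathrm{Var}(\varepsilon)\le C\eta^2/|\mathcal E|$.

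For $t\in[e^{-4},e^4]$ and $|\lambda|\le4$, Taylor's theorem gives $t^\lambda\le1+\lambda(t-1)+C(t-1)^2$. Therefore
$$\mathbb E\,\varepsilon^\lambda\le\exp(C\eta^2/|\mathcal E|)\qquad(|\lambda|\le4).$$

**Step 2: One chain.** Let $\varepsilon_j$ be the error of the $j$th link in the chain of $x$, and put $G(x)=\prod_j\varepsilon_j^{-1}$. Telescoping gives
$$w(x)=P(x)Z_xG(x)/\Phi_o .$$
The contexts in a chain are distinct. So the $\varepsilon_j$ with odd $j$ are independent, as are those with even $j$. Cauchy–Schwarz between the two products gives $\mathbb E\,G(x)^\lambda\le\exp(C\eta^2R(x))$ for $|\lambda|\le2$. For $x,y\in\mathcal T$, where $\eta^2R\le1$, this implies
$$\mathbb E\big[G(x)+G(x)^{-1}-2\big]\lesssim\eta^2R(x),\qquad \mathbb E\,G(x)^{-1}\lesssim1,\qquad \mathbb E\big[G(x)/G(y)\big]\lesssim1. \tag{2}$$

**Step 3: A comparison flow.** Multiply all conductances by $\Phi_o$, which does not change the walk. The edge from $x$ to its child $y$ now has conductance $P(y)e^{\delta_x(A_y)}G(x)$.

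By Markov's inequality, $b:=P(X_H\notin\mathcal T)\le\eta^2\bar R\le1/2$. Let $\mathcal X$ be the set of nodes of $\mathcal T$ deeper than $n$, and define
$$m=\sum_{x\in\mathcal X}P(x)Z_x,\qquad \theta(x)=P(x)Z_x/m\quad(x\in\mathcal X).$$
Then $D/(2e)\le m\le eD$, so $\theta(x)\le2e^2P(x)/D$. The exit edge at $x$ has conductance $\beta m\,\theta(x)G(x)$.

Send flow $\theta(x)$ from $o$ down to each $x\in\mathcal X$ and on to the sink. This is a unit flow, and at most $2e^2P(y)$ of it enters any node $y\ne o$. Its energy on the tree edges therefore satisfies
$$J\lesssim\sum_{x\in\mathcal T}P(x)/G(x).$$
Each level has $P$-mass at most 1, so (2) gives $\mathbb EJ\lesssim H$.

**Step 4: The exit distribution.** Let $q(x)$ be the probability of exiting at $x$. This is the current through the exit edge at $x$. Compare the two energies, drop the tree part of the current's energy, and multiply by $\beta m$:
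$$\sum_{\mathcal X}\frac{q^2}{\theta G}\le\sum_{\mathcal X}\frac\theta G+\beta mJ .$$
Since $\sum q=\sum\theta=1$, we obtain
$$\sum\big(\sqrt q-\sqrt{\theta G}\big)^2\le\sum\frac{(q-\theta G)^2}{\theta G}\le\sum\theta\,(G+G^{-1}-2)+\beta mJ .$$
Also $(\sqrt G-1)^2\le G+G^{-1}-2$. The triangle inequality now gives
$$h^2(q,\theta)\le4\sum\theta\,(G+G^{-1}-2)+2\beta mJ .$$
The bracket is nonnegative, so we may replace $\theta$ by the deterministic bound $2e^2P/D$. By (2) and the choice of $\beta$,
$$\mathbb E\,h^2(q,\theta)\lesssim\eta^2\bar R+\gamma. \tag{3}$$

**Step 5: Removing the last watermark factor.** Put $\mu=\mathbb E_{\nu_1}e^\delta$ and
$$F(X)=\frac1{D\mu}\sum_{k=n+1}^HZ_{X_k}\mathbf 1\{X_k\in\mathcal T\}.$$
The first $n$ tokens have the same law under $\theta$ as under $P^F$, the normalisation of $F\,dP$. With norms in $L^2(P)$,
$$h(P^F,P)\le\|\sqrt F-1\|+\big|\|\sqrt F\|-1\big|\le2\|\sqrt F-1\|\le2\|F-1\|.$$
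Fix a text with $X_H\in\mathcal T$. The $Z_{X_k}$ are independent, with mean $\mu$ and variance $O(\eta^2)$. Hence $\mathbb E(F(X)-1)^2\lesssim\eta^2/D$. For all other texts, $|F-1|\le e^2$. Thus
$$\mathbb E\,h^2(P^F,P)\lesssim\eta^2/D+b .$$
Truncating to $n$ tokens cannot increase $h$. Together with (3), this proves the error bound.

**Step 6: Running time.** The total conductance is $O(\sum_{\mathcal T}PG)$. The comparison flow bounds the effective resistance by
$$J+\sum_{\mathcal X}\frac\theta{\beta mG}\lesssim\sum_{\mathcal T}\frac PG+\frac1{\beta D^2}\sum_{\mathcal X}\frac PG .$$
By (2), the product of these two bounds has expectation $O(H^2+H/(\beta D))=O(H^2/\gamma)$. ∎

## Appendix B. Proof of the Lower Bound

The square root $\varphi$ of the density of $\nu_\xi$ is Lipschitz on $\mathbb R$, with $\int\varphi'^2=\pi^2/(4\xi^2)$. Squared Hellinger distance is subadditive over products. So, for a vector $\delta$ of independent $\nu_\xi$ variables and a fixed shift $\Delta$,
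$$h^2\big(\mathrm{Law}(\delta),\mathrm{Law}(\delta+\Delta)\big)\le\frac{\pi^2\|\Delta\|_2^2}{4\xi^2}. \tag{4}$$

**Step 1: A random source.** Divide the alphabet into $\lfloor s/2\rfloor$ pairs, with at most one character left over. Let $\chi$ take the values $+1$ and $-1$ within each pair, and 0 on the leftover character. Let $j(b)$ be the pair containing $b$. Terms with $\chi(b)=0$ below are zero.

Fix $\tau\in(0,1/6]$, and put
$$a_t^2=\frac{\tau\xi^2}{45\Lambda_t},\qquad \alpha=\sum_{t\le T}a_t^2=\frac{\tau\Gamma}{45}.$$
For each string $y$ of length $t-1<T$ and each pair $j$, draw an independent uniform sign $\sigma_{y,j}$. Define
$$P_\sigma(b\mid y)=\frac{1+a_t\chi(b)\sigma_{y,j(b)}}s .$$
Characters after position $T$ are uniform. Let $Y$ be the collection of all unnormalised logits. Only finitely many of them depend on $\sigma$.

**Step 2: Each sign stays hidden.** Flipping $\sigma_{y,j}$ changes $2\Lambda_t$ logits, each by $\log\frac{1+a_t}{1-a_t}\le3a_t$ in absolute value. Fix all other signs, and let $f_\pm$ be the two conditional densities of $Y$. By (4), $h^2(f_+,f_-)\le45\Lambda_ta_t^2/\xi^2=\tau$. The posterior mean of the sign is $(f_+-f_-)/(f_++f_-)$, and its second moment is
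$$\frac12\int\frac{(f_+-f_-)^2}{f_++f_-}\le h^2(f_+,f_-)\le\tau .$$
Let $\mathcal F_t$ be generated by the signs at strings of length less than $t-1$. Put $\hat\sigma_{y,j}=\mathbb E[\sigma_{y,j}\mid Y,\mathcal F_t]$. The tower property and Jensen's inequality give
$$\mathbb E[\sigma_{y,j}\hat\sigma_{y,j}\mid\mathcal F_t]=\mathbb E[\hat\sigma_{y,j}^2\mid\mathcal F_t]\le\tau. \tag{5}$$

**Step 3: A separating statistic.** Consider two laws for $(\sigma,Y,x)$. Under $\Pi_0$, the string $x$ is drawn from $P_\sigma$. Under $\Pi_1$, it is the attack's output. Let
$$S=\sum_{t=1}^Ta_t\,\chi(x_t)\,(\sigma-\hat\sigma)_{x_{<t},\,j(x_t)} .$$

Under $\Pi_1$, the string $x$ is independent of $\sigma$ given $Y$. The $t$th term has mean zero and second moment at most $a_t^2$ given $(Y,x,\mathcal F_t)$, and these determine the earlier terms. Hence $\mathbb E_1S=0$, and its standard deviation satisfies $d_1\le\sqrt\alpha$.

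Under $\Pi_0$, the mean of the $t$th term given $(\sigma,Y,x_{<t})$ is
$$\frac{2a_t^2}s\sum_j\big(1-\sigma_{x_{<t},j}\,\hat\sigma_{x_{<t},j}\big).$$
Therefore
$$S=S'+\frac{2\lfloor s/2\rfloor}s\,\alpha-U,\qquad U=\sum_t\frac{2a_t^2}s\sum_j\sigma_{x_{<t},j}\,\hat\sigma_{x_{<t},j},$$
where $S'$ is a martingale sum with $\mathbb E_0S'=0$ and $\mathbb E_0S'^2\le4\alpha$.

The probability $P_\sigma(x_{<t})$ is $\mathcal F_t$-measurable, so (5) applies along the random path. It gives $\mathbb E_0U\le\tau\alpha$ and, by Cauchy–Schwarz, $\mathbb E_0U^2\le\tau\alpha^2$. Since $2\lfloor s/2\rfloor/s\ge2/3$, the mean and standard deviation of $S$ under $\Pi_0$ satisfy
$$\mu_0\ge\alpha/2,\qquad d_0\le2\sqrt\alpha+\sqrt\tau\,\alpha .$$

**Step 4: From moments to distance.** We reprove an inequality of Nishiyama (2020). Let $\psi_0,\psi_1$ be the square roots of the densities of $\Pi_0,\Pi_1$, and put $B=\int\psi_0\psi_1$. Because $S-\mu_0$ is centred under $\Pi_0$,
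$$\Big|\int\psi_0\psi_1(S-\mu_0)\Big|=\Big|\int\psi_0(S-\mu_0)(\psi_1-B\psi_0)\Big|\le d_0\sqrt{1-B^2}.$$
Likewise $|\int\psi_0\psi_1S|\le d_1\sqrt{1-B^2}$. Subtracting gives $\mu_0B\le(d_0+d_1)\sqrt{1-B^2}$, so
$$\frac{B^2}{1-B^2}\le4\Big(\frac3{\sqrt\alpha}+\sqrt\tau\Big)^2\lesssim\frac1{\tau\Gamma}+\tau. \tag{6}$$

The two laws have the same marginal on $(\sigma,Y)$. Averaged over $\sigma$ and the keys, the error is therefore $2(1-B)\ge1-B^2$, and the total variation is at least $1-B$.

Taking $\tau=1/6$ in (6) gives $1-B^2\gtrsim\min\{1,\Gamma\}$. For $\Gamma\ge36$, taking $\tau=\Gamma^{-1/2}$ gives $B\lesssim\Gamma^{-1/4}$. For smaller $\Gamma$, the total variation claim is trivial. In each case some $\sigma$ attains at least the average. ∎

## Appendix C. Proof of the Optimal Rate

**Step 1: Part (a).** Along a fixed text, let $u_0=o$, and for $k\ge1$ let $u_k$ be the unique query with context length $kg$. The cells of $u_k$ are specified by prefixes of length $kg+L$. Exactly $s^{L-g}=M$ of these extend the context of $u_{k+1}$, and each of those is a union of cells of $u_{k+1}$. So $(u_k,u_{k+1})$ is a link of resistance $1/M$.

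Use these chains. Then $R(X_k)=kN/M=k/K$ and $\bar R=(n+D)/K$. Choose $D=\lceil\sqrt K\rceil\le2\sqrt K$ and $\gamma=\eta^2/\sqrt K$. If $\eta^2\bar R\le1/2$, Theorem 2.3 gives the claim. With cached answers, each step then needs at most $N$ new queries. If $\eta^2\bar R>1/2$, the claim holds for any output, since $h^2\le2$.

**Step 2: Part (b).** Call position $t$ *exposed* if $r_i(t)\le L-g$ for every $i$.

For one provider, a token contains at most $g-1$ positions with $r_i(t)>L-g$. If it contains any, they are followed by $L-g+1$ positions with $r_i(t)\le L-g$. Hence any $L$ consecutive positions include at most $g-1$ with $r_i(t)>L-g$. They therefore include at least $L-N(g-1)=N$ exposed positions, and $\{1,\dots,T\}$ includes at least $nN$.

The ratio $s^{\ell-1}/\ell$ is nondecreasing in the integer $\ell\ge1$. So a token of length $\ell$ contributes to $\sum_{t\text{ exposed}}s^{r_i(t)}$ at most
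$$2s^{\min\{\ell-1,\,L-g\}}\le\frac{2M\ell}{L-g+1}\le\frac{4M\ell}L .$$
The tokens of one provider that meet $\{1,\dots,T\}$ have total length at most $2nL$. Thus $\sum_{t\le T\text{ exposed}}\Lambda_t\le8nNM$. By Cauchy–Schwarz,
$$\sum_{t\le T}\frac1{\Lambda_t}\ge\frac{(nN)^2}{8nNM}=\frac n{8K}.$$
Theorem 2.4 now gives (b).

**Step 3: Part (c).** Let $z$ be the text $1000\cdots$, and put $m=\lceil\sqrt M\rceil$. Choose a source $P^0$ under which the events "$x_1\ne1$" and "$x$ agrees with $z$ in its first $mg$ characters" each have probability at least $1/3$. Let $\ell(x)$ be the length of the common prefix of $x$ and $z$. Define
$$f(x)=\min\Big\{1,\frac{\lfloor\ell(x)/g\rfloor}m\Big\},\qquad dP^1\propto e^{af}\,dP^0,\qquad a=\frac{\xi}{20M^{1/4}} .$$

Passing from $P^0$ to $P^1$ shifts the logit of a cell $E$ by $\log\mathbb E_{P^0}[e^{af}\mid E]$, up to a constant for each query, which does not affect the answer. The function $f$ is constant on $A_u$ unless the context of $u$ is the prefix of $z$ of length $kg$ for some $0\le k<m$. There are $N+m-1\le3\sqrt M$ such queries, where we use $M\ge2^{N-1}$.

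For such a query, subtract the constant $ak/m$. The cell containing $z$ is then shifted by at most $a$. Every other cell has $\lfloor\ell/g\rfloor=k+j$ for some $0\le j<N$, and is shifted by at most $aj/m$. For each $j\ge1$ there are at most $s^{L-jg}\le2^{1-j}M$ such cells. The squared norm of the shift for this query is therefore at most
$$a^2\Big(1+\frac M{m^2}\sum_{j\ge1}j^22^{1-j}\Big)\le13a^2 .$$
By (4), the laws of all answers under the two sources have squared Hellinger distance at most $39\pi^2a^2\sqrt M/(4\xi^2)\le1/4$. They can thus be coupled to agree with probability at least $1/2$.

On the other hand, the tilt multiplies the odds of $x_1=1$ by at least $1+a/3$, and $P^0(x_1=1)\in[1/3,2/3]$. So $h(P^0_n,P^1_n)\gtrsim a$. Whenever the answers agree, the attack has the same output law $Q$ under both sources, and
$$h^2(P^0_n,Q)+h^2(P^1_n,Q)\ge\tfrac12h^2(P^0_n,P^1_n)\gtrsim a^2 .$$
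One of the two sources therefore has error $\gtrsim a^2\asymp\eta^2/\sqrt{NK}$. ∎
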